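# Feedback Learning Rates for AdamE: Convergence Beyond $1/\sqrt T$

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamE is a variant of Adam whose decay rates change with the iteration count. Its nonconvex guarantee bounds the average squared gradient norm of $T$ iterates by $O(\log T/\sqrt T)$. We show that no predetermined schedule of small learning rates improves the exponent, even on $1-\cos x$. We then introduce AdamE-F, which keeps the decay rates and sets the learning rate by feedback. Its rate is governed by the size of the set of *near-critical values* of the objective. The rate is $O(T^{-1/2})$ on every smooth problem with bounded second moments. If the initial sublevel set is bounded, the same algorithm attains $T^{-2/3+o(1)}$ on every $C^\infty$ objective, an exponent above $2/3$ on every analytic objective, and $O(\log^3T/T)$ when the critical points are nondegenerate. It needs no knowledge of which case holds. When the near-critical values obey a power law, its rate is optimal among zero-respecting methods.

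## 1 Introduction

Adam (Kingma & Ba, 2014) averages gradients and squared gradients with fixed decay rates. The paper *Adaptive Exponential Decay Rates for Adam* proposes AdamE, which uses the rates $\alpha_t=t/(1+t^2)$ and $\beta_t=1-\alpha_t$. For smooth nonconvex objectives on $\mathbb R^d$ with bounded stochastic gradients, its Theorem 3.1 states that

$$\mathcal G_T:=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2=O\!\left(\frac{d\log T}{\sqrt T}\right).$$

Other analyses of Adam weaken the assumptions or remove the logarithm, but keep the exponent $1/2$ (Défossez et al., 2022; Wang et al., 2023; Jin et al., 2026). Their benchmark is the rate $\sigma\sqrt{L\Delta/T}$ of tuned SGD, where $L$ is the smoothness, $\Delta$ the initial gap and $\sigma^2$ the variance (Ghadimi & Lan, 2013). This rate is optimal in the worst case (Arjevani et al., 2023). Parameter-free methods match it up to logarithms at one selected point (Attia & Koren, 2024; Khaled & Jin, 2024; Zhao et al., 2026).

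Faster finite-time rates are known under a global Łojasiewicz inequality, with a schedule tuned to its exponent (Fontaine et al., 2021; Fatkhullin et al., 2022). That hypothesis excludes saddle points and non-global minima. Tadić (2015) allows them and proves asymptotic almost sure rates. Near-critical values were used by Tadić & Doucet (2017) to bound the limiting error of SGD with biased gradients.

Our contributions are the following.

- **A limit of schedules.** With any predetermined schedule of small learning rates, AdamE has worst-case rate $\Omega(T^{-1/2})$ on one fixed analytic function. AdamE-F attains $O(\log^3T/T)$ on that function from every starting point.

- **A stronger convergence theorem.** We bound $\mathcal G_T$ for AdamE-F by covering numbers of the near-critical values (Theorem 4.1). The bound is non-asymptotic and has no explicit dependence on the dimension. Its worst case is the tuned rate, with no logarithm in the leading term.

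- **Faster rates and their optimality.** We derive polynomially faster rates for smooth, analytic and nondegenerate objectives, with saddle points and local minima allowed. We also give a matching lower bound for power laws.

## 2 Motivation

Write the learning rate of AdamE as $\lambda_t=\varepsilon\eta_t$. With $m_0=v_0=0$ and coordinatewise operations, the method is

$$m_t=\alpha_tm_{t-1}+(1-\alpha_t)g_t,\qquad v_t=\beta_tv_{t-1}+(1-\beta_t)g_t^2,\tag{1}$$

followed by $x_{t+1}=x_t-\eta_tu_t$, where $u_t=\varepsilon m_t/(\sqrt{v_t}+\varepsilon)$.

Consider $f(x)=1-\cos x$ with two oracles. The exact oracle returns $\sin x$. The noisy oracle returns $\sin x+\xi$, where $\xi=\pm2$ with equal probability.

**Proposition 2.1.** For each $\varepsilon>0$ there are $c,\eta_0,T_0>0$ with the following property. Let $T\ge T_0$, and let $\eta_t\ge0$ be deterministic with $\eta_t\le\eta_0$ for $t\ge T/2$. Then AdamE has $\mathcal G_T\ge c/\sqrt T$ for one of the two oracles and some $x_1\in[0,\pi]$.

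*Proof of Proposition 2.1.* Constants in this proof depend only on $\varepsilon$. Let $I=\{t:T/2\le t\le T\}$ and $\Sigma=\sum_{t\in I}\eta_t$.

Suppose first that $\Sigma\le\sqrt T/8$, and use the exact oracle. For large $T$, the set $I$ contains at least $\sqrt T/4$ disjoint windows of $\lceil\sqrt T\rceil$ consecutive indices. On one of them the learning rates sum to at most $1/2$. Let $\tau$ be its first index. The map $x_1\mapsto x_\tau$ is continuous and fixes $0$ and $\pi$, so some $x_1$ gives $x_\tau=\pi/2$. Since $|u_t|\le1$, we have $\sin^2x_t\ge3/4$ throughout the window, which proves the claim.

Suppose next that $\Sigma>\sqrt T/8$, and use the noisy oracle. Then $1\le|g_t|\le3$, so $1/2\le|m_t|\le3$ for $t\ge8$. Hence $|u_t|$ lies between two positive constants. The number $H_t=\varepsilon/(\sqrt{\beta_tv_{t-1}}+\varepsilon)$ is determined before $\xi_t$ is drawn, and

$$|u_t-H_t\xi_t|\le|\sin x_t|+\frac6t+\frac9{\varepsilon\sqrt t}.$$

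By symmetry, $\sin(2\eta_tH_t\xi_t)$ has conditional mean zero. For $t\in I$, the conditional mean of $\sin(2\eta_tu_t)$ is therefore $O(\eta_t(|\sin x_t|+T^{-1/2}))$. Put $b_t=\mathbb E\sin^2x_t+1/T$ and use the identity

$$\sin^2(x-s)=\sin^2x+(1-2\sin^2x)\sin^2s-\sin x\cos x\sin2s.$$

For $t\in I$ and $\eta_t\le1/3$, it gives $b_{t+1}\ge(1-C_1\eta_t)b_t+c_1\eta_t^2$ with positive constants $C_1,c_1$.

Take $\eta_0=\min\{1/3,1/(2C_1)\}$. Young's inequality gives $c_1\eta_t^2\ge(C_1+1)\eta_tb_t-C_2b_t^2$, so

$$b_{t+1}/b_t\ge\max\{1/2,\ 1+\eta_t-C_2b_t\}.$$

Treating the cases $C_2b_t\le1/2$ and $C_2b_t>1/2$ separately, we obtain $\log(b_{t+1}/b_t)\ge\eta_t/2-3C_2b_t$. Summing yields $3C_2\sum_{t\in I}b_t\ge\Sigma/2-\log(T+1)$, which proves the claim for large $T$. ∎

Noise near a minimum calls for a small learning rate, while a late departure from another critical point calls for a large one. A schedule cannot know when that departure will occur.

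## 3 Algorithm

### 3.1 Details of AdamE-F

**Assumption 3.1.** The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, and $\Delta=f(x_1)-\inf f$ is finite. Each oracle call at $x$ uses fresh randomness and returns $g(x)$ with

$$\mathbb Eg(x)=\nabla f(x),\qquad\mathbb E\|g(x)-\nabla f(x)\|^2\le\sigma^2,\qquad\mathbb E\|g(x)\|^2\le G^2,$$

where $0<\sigma\le G$.

The AdamE paper assumes the stronger bound $\|g(x)\|\le G$ almost surely.

The inputs of AdamE-F are $x_1$, an arbitrary initial rate $\eta_1>0$, a stabilizer $\varepsilon>0$, the bound $G$, and an iteration limit $N\ge1000$. Define

$$\kappa=1+\frac G\varepsilon,\qquad\ell=\log N,\qquad M=10^8\kappa^2G^2\ell^2,\qquad\varphi(v)=\frac{\varepsilon}{\min\{\sqrt v,G\}+\varepsilon}.$$

The cap in $\varphi$ has no effect when $\|g(x)\|\le G$. The choice $\varepsilon=G$ gives $\kappa=2$.

---

**Algorithm 1** AdamE-F

Set the checkpoint $z=x_1$, the rate $\eta=\eta_1$, and $m_0=v_0=0$. For $t=1,\dots,N$:

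1. Set $H_t=\operatorname{diag}\varphi(\beta_tv_{t-1})$ and run **Signal**.
2. Draw $g_t=g(x_t)$ and update $m_t,v_t$ by (1). Set $u_t=\varphi(v_t)m_t$ and $y_t=x_t-\eta u_t$.
3. If there was no signal, set $x_{t+1}=y_t$.
4. If there was a signal, compute $\widehat P$ by **Test**. If $\widehat P\ge M/50$, *accept*: set $z\leftarrow y_t$ and $\eta\leftarrow2\eta$. Otherwise *reject*: set $\eta\leftarrow\eta/2$. In both cases set $x_{t+1}=z$.

**Signal.** Draw $U$ uniformly from $(0,1)$ and put $a=\sqrt{MU}$.

- If $U\le1/N$, signal.
- If $U>1/N$ and $a>G$, do not signal.
- Otherwise form $\lceil16\ell\rceil$ independent means $\bar g$, each of $\lceil16G^2/a^2\rceil$ gradients at $x_t$. Signal if the median of the numbers $\langle\bar g,H_t\bar g\rangle^{1/2}$ is at least $3a/2$.

**Test.** Put $D=(z-y_t)/\eta$. One sample is $\langle g(w),D\rangle$, with $w$ drawn uniformly from the segment $[z,y_t]$. Return the median of $\lceil16\ell\rceil$ independent means, each of $1+\lfloor4\cdot10^4G^2\|D\|^2/M^2\rfloor$ independent samples.

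---

The average $\mathcal G_T$ includes every iterate $x_t$, also those later abandoned by a rejection.

Several ingredients are classical. Accepting progress and enlarging the step, or rejecting it and shrinking the step, is the bold driver rule (Battiti, 1989). Pairing acceptances with rejections is standard in stochastic line search (Cartis & Scheinberg, 2018; Paquette & Scheinberg, 2020). Sampling a segment to estimate a function difference appears in Zhang et al. (2020) and Cutkosky et al. (2023). The random accuracy level in Signal resembles the estimators of Rhee & Glynn (2015), and the surrogate $H_t$ follows the decorrelation idea of Ward et al. (2019).

### 3.2 Why feedback improves the convergence of AdamE

We first describe the argument informally. Signals divide the run into blocks, and each block contributes about $M$ to the sum of squared gradients. It suffices to count rejections, because they nearly balance acceptances.

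A block with a small rate $\eta$ is typically rejected only if it lasts long enough for noise to cancel its progress. Such a block contains a point with a small gradient, so it starts near a near-critical value of $f$. Between two rejections at the same rate, the checkpoint value falls by order $\eta M$. The rejections at that rate therefore give separated values close to the near-critical ones, and a covering number limits how many there can be.

## 4 Convergence Analysis for Nonconvex Case

The set of $r$-near-critical values is

$$V(r)=\{f(x):\ \|\nabla f(x)\|\le r,\ f(x)\le f(x_1)\}\subset\mathbb R.$$

Let $\mathcal N(r,h)$ be the least positive number of closed intervals of length $h$ that cover $V(r)$. From now on $C$ denotes a numerical constant that may change between occurrences.

Let $\mathbb E_t$ denote expectation given everything before iteration $t$. Put $\nabla_t=\nabla f(x_t)$ and $A_t=\langle\nabla_t,H_t\nabla_t\rangle$. These quantities are known before iteration $t$. Since $\kappa^{-1}I\preceq H_t\preceq I$,

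$$\|H_t\nabla_t\|^2\le A_t\le G^2,\qquad\|\nabla_t\|^2\le\kappa A_t,\qquad\mathbb E_t\|H_tg_t\|^2\le A_t+\sigma^2.\tag{2}$$

**Lemma 4.1.** We can write $u_t=H_t(\nabla_t+\zeta_t+e_t)$ with $\mathbb E_t\zeta_t=0$ and $\mathbb E_t\|\zeta_t\|^2\le G^2$. Moreover, there are random variables $R_t$ such that

$$\|e_t\|\le R_t,\qquad\|u_t\|\le\|H_tg_t\|+R_t,\qquad\sum_{t\le N}\mathbb ER_t^2\le10^{-8}M.$$

*Proof of Lemma 4.1.* Let $\Gamma_t=H_t^{-1}\operatorname{diag}\varphi(v_t)$. In each coordinate, $0\le\sqrt{v_t}-\sqrt{\beta_tv_{t-1}}\le|g_t|/\sqrt t$. Hence

$$0\preceq I-\Gamma_t\preceq\min\{1,\|g_t\|/(\varepsilon\sqrt t)\}\,I.$$

Define

$$\zeta_t=\Gamma_tg_t-\mathbb E_t[\Gamma_tg_t],\qquad e_t=\mathbb E_t[(\Gamma_t-I)g_t]+\Gamma_t(m_t-g_t),$$

and let $R_t=G^2/(\varepsilon\sqrt t)+\|m_t-g_t\|$. All claims except the last follow from $u_t=H_t\Gamma_tm_t$.

Convexity gives $\mathbb E\|m_t\|^2\le G^2$, and $m_t-g_t=\alpha_t(m_{t-1}-g_t)$. Thus

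$$(\mathbb ER_t^2)^{1/2}\le\frac{G^2}{\varepsilon\sqrt t}+\frac{2G}t\le\frac{2\kappa G}{\sqrt t}.$$

The sum is at most $4\kappa^2G^2(1+\ell)\le\kappa^2G^2\ell^2$. ∎

**Lemma 4.2.** The conditional probability $\pi_t$ of a signal at iteration $t$ satisfies

$$\frac{A_t}{5M}\le\pi_t\le\frac{A_t}M+\frac2N.\tag{3}$$

Given its inputs, each test satisfies, with probability at least $1-N^{-2}$,

$$|\widehat P-P|\le M/100,\qquad\text{where }P=(f(z)-f(y_t))/\eta.\tag{4}$$

*Proof of Lemma 4.2.* Suppose $\lceil16\ell\rceil$ independent estimates each lie in a given interval with probability at least $3/4$. By Hoeffding's inequality, their median lies outside it with probability at most $e^{-2\ell}=N^{-2}$.

In Signal, Chebyshev's inequality gives $\|\bar g-\nabla_t\|\le a/2$ with probability at least $3/4$. So the median is within $a/2$ of $\sqrt{A_t}$, except with probability $N^{-2}$. When $U\le A_t/(4M)$, a signal therefore has probability at least $1-N^{-2}$. When $U>\max\{A_t/M,1/N\}$, it has probability at most $N^{-2}$. This proves (3).

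In Test, one sample has mean $P$ and second moment at most $G^2\|D\|^2$. Each mean has variance at most $M^2/(4\cdot10^4)$. Chebyshev's inequality and the median bound prove (4). ∎

Fix $T\le N$. Cut $\{1,\dots,T\}$ after each signal to obtain nonempty blocks $I_1,\dots,I_J$. A block is *complete* if it ends with a signal, which all but possibly the last do. The rate is constant within a block, and the event $\{t\in I_j\}$ is known before iteration $t$. Put $S_j=\sum_{t\in I_j}A_t$, with $S_j=0$ for $j>J$.

Each block has at most one signal, so (3) gives

$$\mathbb E_t\sum_{s\in I_j,\ s\ge t}A_s\le5M,\qquad\mathbb E\sum_{t\le T}A_t\le5M\,\mathbb EJ.\tag{5}$$

**Lemma 4.3.** The first $T$ iterations make at most $2T$ oracle calls in expectation.

*Proof of Lemma 4.3.* The AdamE steps make $T$ calls. The expected cost of one run of Signal is at most

$$17\ell\int_{1/N}^1\frac{17G^2}{Mu}\,du\le10^{-5}.$$

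For the tests, we first use Khas'minskii's moment argument. Bound $S_j^n$ by $n!$ times the sum of the products $A_{t_1}\cdots A_{t_n}$ over $t_1\le\dots\le t_n$ in $I_j$. Applying (5) successively, starting with the last index, gives $\mathbb ES_j^n\le n!(5M)^n$. Hence $\mathbb Ee^{S_j/(10M)}\le2$, and Jensen's inequality gives

$$\mathbb E\max_jS_j\le10M\log(2T)\le12M\ell.$$

The test of block $j$ uses $D_j=\sum_{t\in I_j}u_t$. Apply Cauchy–Schwarz to the terms $H_t\nabla_t$ and $H_te_t$, and martingale orthogonality to $H_t\zeta_t$. This gives

$$\mathbb E\sum_j\|D_j\|^2\le3T\left(\mathbb E\max_jS_j+G^2+10^{-8}M\right)\le40M\ell T.$$

By (3), the expected number of tests is at most $T(G^2/M+2/N)$. Their expected total cost is therefore at most

$$17\ell T\left(\frac{G^2}M+\frac2N+\frac{1.6\cdot10^6G^2\ell}M\right)\le0.6\,T.\qquad∎$$

Call a rate $\eta$ *small* if $L\eta\le10^{-4}$. For a small rate, define

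$$n(\eta)=\left\lceil\frac{10^{-4}M}{L\eta\sigma^2}\right\rceil.$$

The quantity being rounded is at least one, so $L\eta\sigma^2n(\eta)\le2\cdot10^{-4}M$.

For a block with small rate $\eta$, let its *head* $I_j'$ consist of its first $\min\{|I_j|,n(\eta)\}$ indices, and set

$$W_j=\max_{t\in I_j'}\Big|\sum_{s\in I_j',\,s\le t}\langle H_s\nabla_s,\zeta_s\rangle\Big|+\sum_{t\in I_j'}\sqrt{A_t}\,R_t+\frac{L\eta}2\sum_{t\in I_j'}\|u_t\|^2.$$

For other blocks set $W_j=0$. If a block with small rate starts at the checkpoint $z_j$, then smoothness and Lemma 4.1 give

$$\Big|f(y_t)-f(z_j)+\eta\sum_{s\in I_j',\,s\le t}A_s\Big|\le\eta W_j\qquad(t\in I_j').\tag{6}$$

Call a complete block *regular* if $M/20\le S_j\le100M$ and $W_j\le M/50$.

**Lemma 4.4.** The number $Z$ of complete blocks that are not regular satisfies $\mathbb EZ\le\mathbb EJ/5+2$.

*Proof of Lemma 4.4.* By (5), the expected number of blocks with $S_j>100M$ is at most $\mathbb EJ/20$.

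Let $\chi_t$ indicate that the sum of $A_s$ from the start of the current block through time $t$ is below $M/20$. It is known before iteration $t$. By (3), the expected number of complete blocks with $S_j<M/20$ is

$$\mathbb E\sum_t\chi_t\pi_t\le\frac1M\mathbb E\sum_t\chi_tA_t+2\le\frac{\mathbb EJ}{20}+2.$$

It remains to bound the three parts of $\mathbb E\sum_jW_j$. Condition on the start of each block. Doob's inequality, (2) and (5) bound the first part by

$$2G\sqrt{5M}\,\mathbb EJ\le2\sqrt5\cdot10^{-4}M\,\mathbb EJ.$$

Since $J\ge1$, Cauchy–Schwarz bounds the second part by

$$(5M\,\mathbb EJ)^{1/2}(10^{-8}M)^{1/2}\le\sqrt5\cdot10^{-4}M\,\mathbb EJ.$$

For the third, use $\|u_t\|^2/2\le\|H_tg_t\|^2+R_t^2$ and (2). The terms $A_t$, $\sigma^2$ and $R_t^2$ together contribute at most $(5+2+1)10^{-4}M\,\mathbb EJ$.

Thus $\mathbb E\sum_jW_j\le M\,\mathbb EJ/500$. The expected number of blocks with $W_j>M/50$ is at most $\mathbb EJ/10$. Adding the three counts proves the lemma. ∎

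**Theorem 4.1.** Under Assumption 3.1, AdamE-F satisfies, for every $T\le N$ and every $r>0$,

$$\mathcal G_T\le Cr^2+\frac{C\kappa M}T\sum_{\substack{i\ge1\\ r_i<20\sqrt\kappa\,\sigma}}\mathcal N\!\left(r_i,\frac{Mr_i^2}{\kappa L\sigma^2}\right)+\frac{C\kappa}T\Big(L\Delta+M\big(1+|\log(L\eta_1)|\big)\Big),\tag{7}$$

where $r_i=2^ir$. The expected number of oracle calls is at most $2T$.

Outside the covering numbers, the gap $\Delta$ appears only in a term of order $1/T$. The algorithm does not depend on $r$, so the bound can be minimized over it.

*Proof of Theorem 4.1.* By (2) and (5), $T\mathcal G_T\le5\kappa M\,\mathbb EJ$. We therefore count blocks. Write

$$Q=1+|\log(L\eta_1)|+L\Delta/M.$$

Let $\mathcal E$ be the event that (4) holds for all tests up to time $T$. Then $\mathbb P(\mathcal E^c)\le1/N$, so $\mathbb E[J\mathbf 1_{\mathcal E^c}]\le1$. Until the last step we work on $\mathcal E$.

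An acceptance at rate $\eta$ lowers the checkpoint value by at least $\eta M/100$. A rejection leaves it unchanged. The checkpoint values are therefore nonincreasing and lie in $[\inf f,f(x_1)]$.

All rates belong to $\eta_12^{\mathbb Z}$, and between two rejections at rate $\eta$ there is an acceptance at rate $\eta/2$. Hence, if distinct blocks $j,j'$ are both rejected at rate $\eta$,

$$|f(z_j)-f(z_{j'})|\ge\eta M/200.\tag{8}$$

**Bound for the acceptances.** Let $J_+$ and $J_-$ count acceptances and rejections. The final rate is $\eta'=\eta_12^{J_+-J_-}$. If $J_+>J_-$, some block was accepted at rate $\eta'/2$, so $\eta'\le200\Delta/M$. In that case

$$J_+-J_-\le\log_2\frac{200L\Delta}M+\log_2\frac1{L\eta_1}\le CQ.$$

In all cases,

$$J\le2J_-+CQ.\tag{9}$$

**Bound for rejections at rates that are not small.** Match each rejection at rate $\eta$ with the latest earlier acceptance at rate $\eta/2$. This matching is injective. Only the first rejection at a rate $\eta\le\eta_1$ can be unmatched, and at most $CQ$ such rates are not small. Each matched acceptance lowers the checkpoint value by at least $10^{-4}M/(200L)$. These rejections therefore number at most $CQ$.

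**Location of regular rejections at small rates.** Let block $j$ be regular and rejected at a small rate $\eta$. If $|I_j|\le n(\eta)$, then (6) gives

$$P\ge S_j-W_j\ge3M/100,$$

and (4) forces acceptance. Hence $|I_j|>n(\eta)$.

Define $\rho(\eta)=(10^6\kappa L\eta\sigma^2)^{1/2}$. Then

$$n(\eta)\ge100\kappa M/\rho(\eta)^2,\qquad\rho(\eta)\le10\sqrt\kappa\,\sigma.\tag{10}$$

The head has $n(\eta)$ indices and $S_j\le100M$. By (2) and (10), some $t$ in the head has $\|\nabla_t\|\le\rho(\eta)$. The point $x_t$ is either $z_j$ or $y_{t-1}$, so (6) gives $|f(x_t)-f(z_j)|\le101\eta M$. Since $f(z_j)\le f(x_1)$, the same bound holds with $\min\{f(x_t),f(x_1)\}$ in place of $f(x_t)$. Thus

$$\operatorname{dist}\big(f(z_j),\,V(\rho(\eta))\cup\{f(x_1)\}\big)\le101\eta M.\tag{11}$$

**Bound for regular rejections at small rates.** Those with $\rho(\eta)\le r$ each last at least $100\kappa M/r^2$ iterations. There are at most $r^2T/(100\kappa M)$ of them.

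Every other one has $r_{i-1}<\rho(\eta)\le r_i$ for an index $i$ in the sum in (7), by (10). Each $i$ corresponds to at most two rates. With $h_i=Mr_i^2/(\kappa L\sigma^2)$, these rates satisfy

$$\frac{h_i}{4\cdot10^6}<\eta M\le\frac{h_i}{10^6}.$$

Fix one such rate. By (11), the starting values of its regular rejected blocks lie in $1+\mathcal N(r_i,h_i)$ intervals of length $3h_i$. By (8), each interval contains at most $C$ of them. Index $i$ therefore accounts for at most $C\mathcal N(r_i,h_i)$ rejections.

**Combining the bounds.** On $\mathcal E$, inequality (9) now gives

$$J\le2Z+CX,\qquad X=\frac{r^2T}{\kappa M}+\sum_i\mathcal N(r_i,h_i)+Q.$$

The number $X$ is deterministic. Taking expectations and using Lemma 4.4, we get $\mathbb EJ\le\frac25\mathbb EJ+5+CX$. Since $X\ge1$, this gives $\mathbb EJ\le CX$, which proves (7). The oracle bound is Lemma 4.3. ∎

## 5 Convergence Analysis for Classes of Objectives

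**Theorem 5.1.** Let Assumption 3.1 hold. Fix $T\le N$, $p\in[0,2]$, $B>0$ and an integer $\nu\ge1$, and put $\bar r=(\kappa^2BL\sigma^2/T)^{1/(4-p)}$. Suppose that, for every $r\ge\bar r$, the set $V(r)$ lies in $\nu$ intervals of total length at most $Br^p$. Then

$$\mathcal G_T\le C_p\left(\frac{\kappa^2BL\sigma^2}T\right)^{\frac2{4-p}}+\frac{C\kappa}T\Big(L\Delta+M\big(\nu\ell+|\log(L\eta_1)|\big)\Big),\tag{12}$$

where $C_p=C/(2-p)$ for $p<2$ and $C_2=C\ell$.

*Proof of Theorem 5.1.* Apply (7) with $r=\max\{\bar r,\sigma\sqrt{\kappa/T}\}$. The sum has at most $C\ell$ terms, and $\mathcal N(r_i,h)\le\nu+Br_i^p/h$. The contribution of index $i$ is at most a constant times

$$\frac{\kappa M\nu}T+\frac{\kappa^2BL\sigma^2}T\,r_i^{p-2}\le\frac{\kappa M\nu}T+\bar r^{\,2}\,2^{-i(2-p)}.$$

Sum over $i$ and use $r^2\le\bar r^{\,2}+\kappa M/T$. ∎

Three cases are immediate.

- Every objective with $\Delta>0$ satisfies the hypothesis with $p=0$, $B=\Delta$ and $\nu=1$. For $\varepsilon=G$, the leading term is $C\sigma\sqrt{L\Delta/T}$. Compared with the AdamE theorem, it contains neither $\log T$, nor $d$, nor the initial learning rate.
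- A global inequality $f-\inf f\le B\|\nabla f\|^p$ gives the hypothesis with $\nu=1$. The algorithm needs neither $p$ nor $B$.
- For $f(x)=1-\cos x$, we have $V(r)\subset[0,r^2]\cup[2-r^2,2]$. With $N=T$, both oracles of Section 2 give $\mathcal G_T=O(\log^3T/T)$, uniformly in $x_1$.

The next result assumes no global inequality. It uses two classical facts.

*Łojasiewicz's inequality* (Łojasiewicz, 1965). If $f$ is real analytic, every point $x_0$ has a neighbourhood on which

$$|f(x)-f(x_0)|\le B_0\|\nabla f(x)\|^{p_0}\tag{13}$$

for some $B_0>0$ and $p_0\in(1,2]$.

*The quantitative Sard theorem* (Yomdin, 1983), for real-valued functions. Let $f$ be $C^k$ near a closed ball in $\mathbb R^d$. For $0<r,h\le1$, the values of $f$ at points of the ball with $\|\nabla f\|\le r$ can be covered by

$$C_f\left(h^{-d/k}+r\,h^{-1-(d-1)/k}\right)\tag{14}$$

intervals of length $h$. Here $C_f$ depends on $f$, $k$ and the ball.

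**Theorem 5.2.** Let Assumption 3.1 hold, let $K=\{x:f(x)\le f(x_1)\}$ be bounded, and let $T\le N\le T^2$. Then AdamE-F has the following rates, with constants that depend on the problem and on $\varepsilon,\eta_1$.

| Objective | Bound on $\mathcal G_T$ |
|---|---|
| $C^k$ with $k>\max\{d,2\}$ | $O\big(T^{-2(k-1)/(3k+d-4)}\big)$ |
| $C^\infty$ | $O(T^{-\gamma})$ for every $\gamma<2/3$ |
| Real analytic | $O(T^{-\gamma})$ for some $\gamma>2/3$ |
| $C^2$, with invertible Hessian at each critical point in $K$ | $O(\log^3T/T)$ |

Every row improves polynomially on $T^{-1/2}$.

*Proof of Theorem 5.2.* For the first row, put $p=(k-d)/(k-1)$. Apply (14) to a ball containing $K$, with $h=r^{k/(k-1)}$. It covers $V(r)$ by $O(r^{-d/(k-1)})$ intervals of total length $O(r^p)$. Thus, for all $h>0$ and $r\le1$,

$$\mathcal N(r,h)=O\big(r^{-d/(k-1)}+r^p/h\big).$$

For the boundedly many scales $r_i>1$, use $\mathcal N(r_i,h)\le1+\Delta/h$. Then (7) gives, for $r\le1$,

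$$T\mathcal G_T=O\big(r^2T+r^{p-2}+\ell^2r^{-d/(k-1)}\big).$$

Choose $r=T^{-1/(4-p)}$. Since $k>2$, we have $d/(k-1)<2-p$, so the last term is of lower order. The resulting exponent is $2/(4-p)=2(k-1)/(3k+d-4)$. Taking $k$ large proves the second row.

For the third row, cover the compact set $K$ by finitely many neighbourhoods on which (13) holds. Let $p>1$ be the least of their exponents. The gradient is bounded, so (13) holds on each of them with exponent $p$ and a larger constant. Hence $V(r)$ lies in a fixed number of intervals of length $O(r^p)$. Theorem 5.1 applies, and $2/(4-p)>2/3$.

For the last row, (13) holds with $p_0=2$ near every point of $K$. At a critical point this follows from Taylor's formula and the invertible Hessian. Near any other point the gradient is bounded away from zero. The same compactness argument gives Theorem 5.1 with $p=2$. ∎

We finish with a lower bound. A possibly randomized method started at $0$ is *zero-respecting* if each query is supported on coordinates in which some earlier oracle answer was nonzero. SGD, Adam, AdamE and AdamE-F all have this property.

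We use the construction of Arjevani et al. (2023, Lemmas 1–3 and the proof of Theorem 1). There is a numerical $c_0>0$ such that, whenever $0<\delta\le c_0\sqrt{L\Delta_0}$, there are an $L$-smooth $f$ and an unbiased oracle of variance at most $\sigma^2$ with these properties:

- $f(0)-\inf f\le\Delta_0$ and $\sup\|\nabla f\|^2\le CL\Delta_0$. The second bound holds because their function has $O(L\Delta_0/\delta^2)$ variables and partial derivatives of size $O(\delta)$.
- For any zero-respecting method, with probability at least $1/2$, all of the first $c_0L\Delta_0\sigma^2/\delta^4$ queries have gradient norm greater than $\delta$.

**Theorem 5.3.** Fix $p\in[0,2)$ and $B,L,\sigma>0$. For every large $T$, there is a problem satisfying the hypotheses of Theorem 5.1 with $\nu=1$, $\Delta\le B$ and $G^2=\sigma^2+CLB$ on which the following holds. Every zero-respecting method that queries its $T$ iterates and makes at most $2T$ calls in expectation has

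$$\mathcal G_T\ge c\,(BL\sigma^2/T)^{2/(4-p)},$$

where $c>0$ is numerical.

For $\varepsilon=G$, the leading term of (12) is thus optimal in $B$, $L$, $\sigma$ and $T$, up to a factor depending on $p$.

*Proof of Theorem 5.3.* Put $r=(BL\sigma^2/T)^{1/(4-p)}$, $\Delta_0=Br^p$ and $\delta=(c_0/8)^{1/4}r$. For large $T$, we have $r\le1$ and $\delta\le c_0\sqrt{L\Delta_0}$. Take the problem above.

For every $r'\ge\bar r$, the set $V(r')$ lies in one interval of length $\Delta_0\le B(r')^p$, since $\bar r\ge r$. These are the only scales that Theorem 5.1 constrains.

With probability at least $1/2$, the first $8T$ queries have gradient norm above $\delta$. By Markov's inequality, the method makes at most $8T$ calls with probability at least $3/4$. Both events hold with probability at least $1/4$, so $\mathcal G_T\ge\delta^2/4$. ∎

## 6 Discussions

**Unknown horizon.** The limit $N$ can be removed by restarting. Run Algorithm 1 afresh from $x_1$ for $N_i=1000^{2^i}$ iterations, for $i=0,1,\dots$. At any total time $T>1000$, the current limit is at most $T^2$. A sum of positive powers of $N_i$, or of $\log N_i$, is at most a constant times its last term. Summing the bounds over the runs therefore preserves the rate $O(T^{-1/2})$ and all rates in Theorem 5.2.

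**Unknown $G$.** One may also use $\log N_i$ for both $G$ and $\varepsilon$ in run $i$. This is a valid bound in all but finitely many runs, and those runs add a constant to $T\mathcal G_T$. The value of $M$ gains a factor $O(\log^2T)$. The rates are unchanged, except that the last row of Theorem 5.2 becomes $O(\log^5T/T)$.

**Scope.** The upper bounds concern AdamE-F, which adds auxiliary gradient calls and returns to checkpoints. Proposition 2.1 shows that AdamE with its original schedule cannot satisfy them. The bounds depend polynomially on $\kappa$, so they are weak for very small $\varepsilon$. They also use a bounded second moment, which some of the $T^{-1/2}$ results cited above avoid. Optimality is claimed for the classes in Theorem 5.3 and not for the individual rows of Theorem 5.2. The numerical constants are large, and we make no experimental claim.

## 7 Conclusions

With feedback on the learning rate, the average squared gradient norm of AdamE is controlled by the near-critical values of the objective. The resulting theorem reduces to the optimal tuned rate in the worst case. For sufficiently smooth objectives with a bounded initial sublevel set, it gives a polynomially faster rate, reaching $1/T$ up to logarithms when the critical points are nondegenerate. Predetermined schedules of small learning rates cannot give this guarantee, even in one dimension.
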